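# Minimax Estimation of Sparse Laplacian Matrices Without a Sparsity Penalty

Claude

*Autonomous unpublished manuscript*

***Abstract*—** We study the constrained maximum likelihood estimator (CMLE) of a graph Laplacian when the only constraints are symmetry, zero row sums, and nonnegative edge weights. This estimator has no penalty, no tuning parameter, and no knowledge of the support. For a Laplacian-constrained Gaussian Markov random field on any connected weighted graph with $M$ nodes, we prove that its risk is at most $O(\log M)$ times a weighted trace of an oracle Cramér-Rao bound (CRB), once the sample size $N$ is of order $\log M$. No spectral gap is needed. We then determine the exact constant. Over balanced graphs of growing degree $d$, and for $N\gg d^2\log M$, the minimax risk is asymptotically $2\log(M/d)$ times the known-support CRB, and the unpenalized CMLE attains it. The same holds in the DC power flow model with nearly isometric excitation, over all graphs of degree at most $d$. We also show that hubs can destroy this adaptivity in the Markov random field model.

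***Index Terms*—** Laplacian matrix estimation, oracle Cramér-Rao bound, minimax risk, inequality constraints, effective resistance

## I. Introduction

The Laplacian matrix describes both the topology and the edge weights of a network, and estimating it from nodal data is a basic task in graph signal processing. A graph on $M$ nodes has $\binom M2$ possible edges, of which usually only a few are present. A transmission grid is a typical example: each bus has few neighbors, and there may be far fewer snapshots than buses. It is therefore standard to add a sparsity penalty to the likelihood.

Much work has gone into choosing that penalty for the Laplacian-constrained Gaussian Markov random field (LGMRF) [2]. Since a large $\ell_1$ penalty produces a complete graph [3], nonconvex and adaptively weighted penalties were developed [3]–[5]. The error bounds in [3], [4] require a tuned parameter and depend on the spectral gap, which vanishes for large paths and grids. Greedy neighborhood selection avoids spectral assumptions when the edges are strong enough [6].

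Less is known without a penalty. Pavez [7] bounded the symmetrized Stein loss per node by $O(\sqrt{\log M/N})$. He obtained the rate $\log M/N$ for trees with *known* edges, and asked whether knowledge of the topology improves the rate more generally. For the larger cone of M-matrices, the unpenalized estimator provably does not adapt to sparsity [8]. Recent experiments, however, find the thresholded Laplacian estimator competitive with a tuned nonconvex one [9].

Halihal, Routtenberg, and Poor [1] supplied benchmarks for this problem in the form of two oracle CRBs. The bound $\mathbf B_1$ inverts the Fisher information matrix (FIM) after restricting it to the true edges, and the bound $\mathbf B_2$ restricts it after inverting. Both use the true support and ignore the sign constraints. This leaves two questions. How close to these bounds can any estimator come in high dimension? How much do the sign constraints contribute?

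We show that, on broad classes of graphs, the Laplacian constraints already achieve the best worst-case risk that any penalty could. Let $s$ be the number of edges. In the loss that we use, $\mathbf B_1$ corresponds to the risk $s/N$.

1. For every connected weighted graph and $N\gtrsim\log M$, the unpenalized CMLE has risk $O(\kappa\log M/N)$, where $\kappa$ is comparable to a weighted trace of $\mathbf B_2$. For regular graphs and bounded-degree graphs with comparable weights, $\kappa=O(s)$. On these graphs the fast rate sought in [7] holds with no knowledge of the topology.
2. Over balanced graphs with degree at most $d$, the minimax risk is asymptotically $Md\log(M/d)/N$. The CMLE attains it, constant included, without knowing $d$.
3. There are trees on which the risk is at least of order $\kappa/N\gg s/N$. Thus $\mathbf B_2$ cannot be replaced by $\mathbf B_1$ in the first result.

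In linear models, nonnegativity is known to be able to replace an $\ell_1$ penalty under conditions on the design [10]–[12], and we borrow this idea. The constant $2\log(\cdot)$ and the use of rare, barely undetectable spikes in the lower bound come from the sparse normal means problem [13]. In regression this constant is attained adaptively by a specially designed penalty [14]. Our starting point, the optimality conditions written in terms of effective resistances, is as in [7]. The new ingredients are a comparison inequality for Laplacians that holds on every graph, and a decomposition of the score which shows that the constraints select the optimal threshold by themselves.

*Notations and Organization:* We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\dagger$ for the pseudo-inverse, and $|\cdot|_+$ for the pseudo-determinant. Also, $a_\pm=\max(\pm a,0)$. The symbols $C,c$ denote positive absolute constants and $C_\gamma$ depends only on $\gamma$; their values may change between lines. Section II proves the upper and lower bounds for the LGMRF. Section III derives minimax optimality and treats special cases. Section IV gives two applications, and Section V concludes.

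## II. Risk Bounds for Laplacian Matrix Estimation

Subsection II-A sets up the problem and Subsection II-B proves the comparison inequality. Subsections II-C and II-D bound the risk of the CMLE from above. Subsection II-E bounds the worst-case risk of every estimator from below.

### A. Problem Formulation and the Oracle CRBs

The index $e=\{i,j\}$ runs over all pairs of distinct nodes, and $\mathbf b_e=\mathbf e_i-\mathbf e_j$. The unknown matrix is
$$\mathbf L=\sum_e w_e\mathbf b_e\mathbf b_e^T,\qquad w_e\ge0 .$$
Its edge set $\mathcal E=\{e:w_e>0\}$ is connected and has size $s$. The *degree* of a node is its number of neighbors. Define
$$D_i=L_{ii},\qquad \mathbf D=\operatorname{diag}(D_i),\qquad u_e=(D_iD_j)^{-1/2},\qquad R_e=\mathbf b_e^T\mathbf L^\dagger\mathbf b_e .$$
For $\mathbf v\perp\mathbf 1$ we have
$$\mathbf v^T\mathbf L^\dagger\mathbf v=\max_{\mathbf y}\,(2\mathbf v^T\mathbf y-\mathbf y^T\mathbf L\mathbf y).\tag{1}$$
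The effective resistances $R_e$ satisfy
$$\sum_e w_eR_e=M-1,\qquad w_eR_e\le1,\qquad R_e\ge\max(D_i^{-1},D_j^{-1})\ge u_e.\tag{2}$$
These follow, in order, from $\operatorname{Tr}(\mathbf L\mathbf L^\dagger)=M-1$, from $w_e\mathbf b_e\mathbf b_e^T\preceq\mathbf L$, and from (1) with $\mathbf y=\mathbf e_i/D_i$ or $\mathbf y=-\mathbf e_j/D_j$.

We observe independent vectors $\mathbf x[1],\dots,\mathbf x[N]\sim\mathcal N(\mathbf 0,\mathbf L^\dagger)$ and set $S_e=\frac1N\sum_n(\mathbf b_e^T\mathbf x[n])^2$. Throughout, the CMLE is the estimator of [1] *with its sparsity constraint removed*:
$$\hat{\mathbf w}=\arg\min_{\mathbf w'\ge\mathbf 0}\ \sum_e w'_eS_e-\log\Big|\sum_e w'_e\mathbf b_e\mathbf b_e^T\Big|_+ ,\tag{3}$$
where the minimum is over connected graphs. This convex program has a unique solution whenever all $S_e>0$. Hats denote quantities computed from $\hat{\mathbf w}$. The optimality conditions are [7]
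$$\hat R_e\le S_e\ \text{ for all }e,\qquad \hat R_e=S_e\ \text{ if }\hat w_e>0.\tag{4}$$

Let $\boldsymbol\delta=\hat{\mathbf w}-\mathbf w$ and $\boldsymbol\Delta=\hat{\mathbf L}-\mathbf L$. The loss is the symmetrized Stein loss, which is the sum of the two Kullback-Leibler divergences between the models:
$$\mathcal D=\mathcal D(\hat{\mathbf L},\mathbf L)=\tfrac12\operatorname{Tr}(\mathbf L^\dagger\boldsymbol\Delta\hat{\mathbf L}^\dagger\boldsymbol\Delta)=\tfrac12\sum_e\delta_e(R_e-\hat R_e).\tag{5}$$
By (4), $\sum_e\delta_e(S_e-\hat R_e)=-\sum_e w_e(S_e-\hat R_e)\le0$. Hence
$$2\mathcal D\le\sum_e(R_e-S_e)\,\delta_e.\tag{6}$$

The FIM of [1] has entries $J_{ef}=\frac N2(\mathbf b_e^T\mathbf L^\dagger\mathbf b_f)^2$, and the oracle CRBs are
$$\mathbf B_1=(\mathbf J_{\mathcal{EE}})^{-1},\qquad \mathbf B_2=(\mathbf J^{-1})_{\mathcal{EE}}.$$
To second order, $\mathcal D=\boldsymbol\delta^T\mathbf J\boldsymbol\delta/N$. An error with covariance $\mathbf B_1$ therefore corresponds to the risk $s/N$.

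Let $\mathbf A$ be the zero-one adjacency matrix and $\mathbf U=\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$. Our bounds involve two scale-free quantities:
$$\kappa=\sum_{e\in\mathcal E}\frac{R_e^2}{u_e^2},\qquad s_{\rm eff}=\tfrac12\operatorname{Tr}(\mathbf U\mathbf L\mathbf U\mathbf L).\tag{7}$$
Both come from $\mathbf B_2$. Indeed, arrange a vector $\mathbf c$ as a symmetric matrix $\mathbf C$ with zero diagonal. Then $\mathbf c^T\boldsymbol\delta=-\frac12\operatorname{Tr}(\mathbf C\boldsymbol\Delta)$ and $\boldsymbol\delta^T\mathbf J\boldsymbol\delta=\frac N2\|\mathbf L^{\dagger/2}\boldsymbol\Delta\mathbf L^{\dagger/2}\|_F^2$. Maximizing $2\mathbf c^T\boldsymbol\delta-\boldsymbol\delta^T\mathbf J\boldsymbol\delta$ gives $\mathbf c^T\mathbf J^{-1}\mathbf c=\operatorname{Tr}(\mathbf{CLCL})/(2N)$. In particular, $[\mathbf B_2]_{ee}=(D_iD_j+w_e^2)/N$, and
$$\frac\kappa2\le\sum_{e\in\mathcal E}J_{ee}[\mathbf B_2]_{ee}\le\kappa,\qquad s_{\rm eff}=N\,\mathbf u_{\mathcal E}^T\mathbf B_2\mathbf u_{\mathcal E}.\tag{8}$$

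We use one standard tail bound. If $z$ is the average of $N$ independent copies of a centered Gaussian quadratic form with variance $2v^2$, then
$$\Pr(z>yv)\le\exp\Big(-\frac{Ny^2}{4(1+y)}\Big),\qquad y>0.\tag{9}$$
This is the Chernoff bound obtained by diagonalizing the form and using $\log\mathbb E e^{\beta(g^2-1)}\le\beta^2/(1-2|\beta|)$ for standard normal $g$ and $|\beta|<1/2$.

### B. Comparison of Two Laplacian Matrices

The next lemma takes the place of a restricted eigenvalue assumption. It does not require the two matrices to be close, which matters because $\mathcal D$ is typically large when $N\ll M$. Write $\|\mathbf c\|_*^2=\sum_e c_e^2/u_e^2$.

**Lemma 1 (Laplacian Comparison).** *Let $\mathbf L,\hat{\mathbf L}$ be the Laplacians of any two connected graphs on the same nodes. For symmetric $\mathbf Y$ and $\tilde{\mathbf Y}=\mathbf L^{1/2}\mathbf Y\mathbf L^{1/2}$,*
$$|\operatorname{Tr}(\mathbf Y\boldsymbol\Delta)|\le\|\tilde{\mathbf Y}\|_F\sqrt{2\mathcal D}+2\|\tilde{\mathbf Y}\|\,\mathcal D.\tag{10}$$
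*Moreover,*
$$\Big|\sum_eR_e\delta_e\Big|\le\sqrt{2(M-1)\mathcal D}+2\mathcal D,\qquad \sum_i\frac{|\Delta_{ii}|}{D_i}\le4\sqrt{M\mathcal D}+16\mathcal D.\tag{11}$$
*If $|c_e|\le aR_e$ for all pairs $e$, then*
$$\sum_e|c_e\delta_e|\le4\|\mathbf c\|_*\sqrt{\mathcal D}+50a\mathcal D.\tag{12}$$

*Proof.* Let $\lambda_1,\dots,\lambda_{M-1}$ be the eigenvalues of $\mathbf L^{\dagger/2}\hat{\mathbf L}\mathbf L^{\dagger/2}$ on $\mathbf 1^\perp$, and put $\phi_k=(\lambda_k-1)/\sqrt{\lambda_k}$. Then $\sum_k\phi_k^2=2\mathcal D$ and
$$\lambda_k-1=\phi_k+\frac{\sqrt{\lambda_k}}{1+\sqrt{\lambda_k}}\,\phi_k^2 .$$
So $\mathbf L^{\dagger/2}\boldsymbol\Delta\mathbf L^{\dagger/2}$ is the sum of a matrix with Frobenius norm $\sqrt{2\mathcal D}$ and a positive semi-definite matrix with trace at most $2\mathcal D$. This proves (10). Taking $\mathbf Y=\mathbf L^\dagger$ gives the first part of (11).

Since $\mathbf L\preceq2\mathbf D$, (1) gives $\mathbf v^T\mathbf L^\dagger\mathbf v\ge\frac12\mathbf v^T\mathbf D^{-1}\mathbf v$ for $\mathbf v\perp\mathbf 1$, and likewise for $\hat{\mathbf L}$. The range of $\boldsymbol\Delta$ lies in $\mathbf 1^\perp$, so we may apply these two inequalities in turn in (5). This yields
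$$\sum_{i,j}\frac{\Delta_{ij}^2}{D_i\hat D_j}\le8\mathcal D.\tag{13}$$

Let $H=\{i:\hat D_i>2D_i\}$. For $i\in H$, the diagonal term of (13) is at least $\Delta_{ii}/(2D_i)\ge1/2$. Every pair not contained in $H$ has an endpoint $j$ with $\hat D_j\le2D_j$. Therefore
$$|H|\le\sum_{i\in H}\frac{\Delta_{ii}}{D_i}\le16\mathcal D,\qquad \sum_{i\notin H}\frac{\Delta_{ii}^2}{D_i^2}+\sum_{e\not\subset H}u_e^2\delta_e^2\le16\mathcal D.\tag{14}$$
The Cauchy-Schwarz inequality now gives the second part of (11).

It remains to treat pairs inside $H$. The matrix $\sum_{e\subset H}\hat w_e\mathbf b_e\mathbf b_e^T$ has rank at most $|H|$ and is dominated by $\hat{\mathbf L}$. Thus $\sum_{e\subset H}\hat w_eR_e$ is bounded by a sum of at most $|H|$ of the $\lambda_k$. Since $\lambda_k\le2+\phi_k^2$, this is at most $2|H|+2\mathcal D$. The same argument gives $\sum_{e\subset H}w_eR_e\le|H|$. Hence
$$\sum_{e\subset H}R_e|\delta_e|\le3|H|+2\mathcal D\le50\mathcal D.\tag{15}$$
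To obtain (12), use (15) for pairs inside $H$, and use Cauchy-Schwarz with (14) for the others. ∎

### C. Bound for Arbitrary Graphs

Define
$$\Phi(\varepsilon)=\sum_{e\in\mathcal E}\min\Big\{\varepsilon^2\frac{R_e^2}{u_e^2},\ \varepsilon w_eR_e\Big\}\le\min\{\varepsilon^2\kappa,\ \varepsilon M\}.\tag{16}$$
Very weak edges contribute little to $\Phi$, so the following theorem also covers approximately sparse graphs.

**Theorem 1 (Adaptivity of the CMLE).** *Let $\mathbf L$ be the Laplacian of any connected weighted graph.*

*1) If the inputs of (3), whatever their origin, satisfy $|S_e-R_e|\le\varepsilon R_e$ for all pairs, with $\varepsilon\le1/102$, then $\mathcal D\le93\,\Phi(\varepsilon)$.*

*2) In the LGMRF with $N\ge C\log M$,*
$$(\mathbb E\mathcal D^2)^{1/2}+\mathbb E\sum_eu_e^2\delta_e^2\ \le\ C\,\Phi\Big(\sqrt{\tfrac{\log M}N}\Big)\ \le\ C\min\Big\{\frac{\kappa\log M}{N},\ M\sqrt{\frac{\log M}{N}}\Big\}.\tag{17}$$

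*Proof.* 1) By (6),
$$2\mathcal D\le\varepsilon\sum_eR_e|\delta_e|=\varepsilon\sum_eR_e\delta_e+2\varepsilon\sum_eR_e(\delta_e)_- .$$
The sign constraint gives $(\delta_e)_-\le w_e$, so only true edges enter the last sum. On the edges where the first term in (16) is the smaller one, apply (12) with $c_e=\varepsilon R_e$, setting $c_e=0$ elsewhere. On the other edges, use $(\delta_e)_-\le w_e$. Bound the first sum by (11), noting that $\Phi\ge\varepsilon^2(M-1)$ by (2). The result is
$$2\mathcal D\le(8+\sqrt2)\sqrt{\Phi\mathcal D}+102\,\varepsilon\mathcal D+2\Phi .$$
Hence $\mathcal D\le((8+\sqrt2)^2+4)\Phi\le93\Phi$.

2) Put
$$\varepsilon_N=\sqrt{\log M/N},\qquad \varepsilon_*=\max_e|S_e/R_e-1|,\qquad T=\max_e\max(S_e/R_e,R_e/S_e).$$
We first record two bounds that hold for every sample. By (2) and (4),
$$2\mathcal D\le\sum_e\hat w_eR_e+\sum_ew_e\hat R_e\le2MT .$$
The same relations give $R_e|\delta_e|\le T$, so $u_e^2\delta_e^2\le TR_e|\delta_e|$. With (14) and (15), this gives $\sum_eu_e^2\delta_e^2\le66\,T\mathcal D$.

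Each $NS_e/R_e$ is $\chi^2_N$. By (9) and a union bound, $\mathbb E\varepsilon_*^4\le C\varepsilon_N^4$ and $\Pr(\varepsilon_*>1/102)\le M^2e^{-cN}$. Summing moments over pairs gives $\mathbb ET^4\le CM^2$ for $N\ge9$.

On the event $\varepsilon_*\le1/102$ we have $T\le2$, and part 1 gives $\mathcal D\le93(1+\varepsilon_*^2/\varepsilon_N^2)\Phi(\varepsilon_N)$. By Cauchy-Schwarz, the complementary event contributes at most $CM^3e^{-cN}$ to the left side of (17). For $N\ge C\log M$ this is at most $C/N\le C\Phi(\varepsilon_N)$. ∎

### D. Sharp Bound for Sparse Graphs

The preceding proof loses in the constant for two reasons. It guards against the largest of all $\binom M2$ fluctuations, and it ignores that much of each fluctuation is shared by all pairs at a node. We now remove both losses. From here on,
$$\ell=\log(M/d).$$

**Theorem 2 (Sharp Risk Bound).** *Fix $\gamma\in(0,1)$. Suppose that all degrees are at most $d\le M^{1-\gamma}$ and that $N\ge C_\gamma d^2\log M$. Then*
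$$\sqrt{N\,\mathbb E\mathcal D}\le\Big(1+C_\gamma d\sqrt{\tfrac{\log M}N}\Big)\sqrt{2s_{\rm eff}\,\ell}+C_\gamma\sqrt{(\kappa-4s+5M)\,\ell+Md}.\tag{18}$$

*Proof. Step 1: splitting the resistances.* Let $q_e=D_i^{-1}+D_j^{-1}$ and $r_e=R_e-q_e$. By (2), $2u_e\le q_e\le2R_e$ and $|r_e|\le R_e$. Taking $\mathbf y=\mathbf e_i/D_i-\mathbf e_j/D_j$ in (1) gives $r_e\ge-2w_eu_e^2$. In particular, $r_e\ge0$ on non-edges. Expanding $(q_e+r_e)^2$ gives
$$R_e^2\ge4u_e^2+(q_e-2u_e)^2+r_e^2-4w_eq_eu_e^2 .$$
Divide by $u_e^2$, sum over $\mathcal E$, and use $\sum_ew_eq_e=M$. This yields
$$\sum_{e\in\mathcal E}\frac{(q_e-2u_e)^2+r_e^2}{u_e^2}\le\kappa-4s+4M.\tag{19}$$

*Step 2: removing the nodal fluctuations.* Let $\xi_i=(\mathbf L\mathbf x)_i/D_i$, and define
$$\zeta_i=D_i^{-1}-\frac1N\sum_n\xi_i[n]^2,\qquad z_e=R_e-S_e-\zeta_i-\zeta_j .$$
Both $\operatorname{Var}\xi_i$ and $|\operatorname{Cov}(\xi_i,\mathbf b_e^T\mathbf x)|$ equal $D_i^{-1}$ for $i\in e$. For a non-edge, $\operatorname{Cov}(\xi_i,\xi_j)=0$. In that case $(\mathbf b_e^T\mathbf x)^2-\xi_i^2-\xi_j^2$ has variance $2v_e^2$, where
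$$v_e^2=R_e^2-D_i^{-2}-D_j^{-2}=2u_e^2+2q_er_e+r_e^2.\tag{20}$$

Put $\varepsilon=8\sqrt{\log M/N}\le1$. Let $\Omega$ be the event that $|S_e-R_e|\le\varepsilon R_e$ for all pairs, $|\zeta_i|\le\varepsilon/D_i$ for all nodes, and $z_e\le\varepsilon v_e$ for all non-edges. By (9), $\Pr(\Omega^c)\le2M^{-6}$. On $\Omega$ we have $|z_e|\le3\varepsilon R_e$ for all pairs.

*Step 3: the threshold.* Define
$$t=\sqrt{8(1+\varepsilon)\ell/N},\qquad \Gamma=32/\gamma,\qquad h_e=q_e/2+\Gamma r_e .$$
These quantities appear only in the analysis. Since $\gamma\log M\le\ell\le\log M$, we have $\gamma\varepsilon^2/8\le t^2\le\varepsilon^2$. Set
$$c_e=\begin{cases}(z_e-th_e)_+,&e\notin\mathcal E,\\ z_e-t(h_e-u_e),&e\in\mathcal E.\end{cases}$$
On $\Omega$, $|c_e|\le C_\gamma\varepsilon R_e$ for all pairs. We next bound $\|\mathbf c\|_*$.

For a non-edge, (20) and $r_e\ge0$ give
$$2h_e^2\ge2u_e^2+\Gamma(v_e^2-2u_e^2)\ge v_e^2 .$$
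If $v_e^2>4u_e^2$, then $h_e^2\ge\Gamma v_e^2/4$. So $th_e\ge\varepsilon v_e$, and $c_e=0$ on $\Omega$. If $v_e^2\le4u_e^2$, then $c_e\le2u_e(z_e/v_e-t/\sqrt2)_+$. As $z_e/v_e\le\varepsilon$ on $\Omega$, (9) gives
$$\frac{\mathbb E[c_e^2\,1_\Omega]}{u_e^2}\le4\int_0^\infty2y\exp\Big(-\frac{N(t/\sqrt2+y)^2}{4(1+\varepsilon)}\Big)dy\le\frac{32e^{-\ell}}N=\frac{32d}{MN}.$$

For an edge, $z_e$ is a sum of three centered terms, each with variance at most $2R_e^2/N$. Thus $\mathbb Ez_e^2\le18R_e^2/N$. The term $h_e-u_e=(q_e-2u_e)/2+\Gamma r_e$ is controlled by (19). Summing over all pairs,
$$N\,\mathbb E[\|\mathbf c\|_*^2\,1_\Omega]\le16Md+36\kappa+C_\gamma(\kappa-4s+4M)\,\ell.\tag{21}$$

*Step 4: using the constraints.* On non-edges $\delta_e\ge0$, so $(z_e-th_e)\delta_e\le c_e\delta_e$. The zero row sums give $\sum_{e\ni i}\delta_e=\Delta_{ii}$. Therefore (6) implies
$$2\mathcal D\le\sum_i\zeta_i\Delta_{ii}+t\sum_eh_e\delta_e+\sum_ec_e\delta_e-t\sum_{e\in\mathcal E}u_e\delta_e.\tag{22}$$
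Although the second sum runs over all pairs, it collapses:
$$\sum_eh_e\delta_e=\Gamma\sum_eR_e\delta_e-\Big(\Gamma-\frac12\Big)\sum_i\frac{\Delta_{ii}}{D_i}.$$
On $\Omega$, (11) thus bounds the first two terms of (22) by $C_\gamma\varepsilon(\sqrt{M\mathcal D}+\mathcal D)$. By (12), the third term is at most $4\|\mathbf c\|_*\sqrt{\mathcal D}+C_\gamma\varepsilon\mathcal D$.

The fourth term equals $\frac t2\operatorname{Tr}(\mathbf U\boldsymbol\Delta)$. We have $\|\mathbf L^{1/2}\mathbf U\mathbf L^{1/2}\|_F^2=2s_{\rm eff}$, and $\mathbf L\preceq2\mathbf D$ gives $\|\mathbf L^{1/2}\mathbf U\mathbf L^{1/2}\|\le2\|\mathbf A\|\le2d$. By (10), this term is at most $t\sqrt{s_{\rm eff}\mathcal D}+2d\varepsilon\mathcal D$. Altogether, on $\Omega$,
$$(2-C_\gamma d\varepsilon)\sqrt{\mathcal D}\le t\sqrt{s_{\rm eff}}+C_\gamma\varepsilon\sqrt M+4\|\mathbf c\|_* .$$

The assumption on $N$ makes $C_\gamma d\varepsilon\le1$. Take $L^2$ norms on $\Omega$ and insert (21). Off $\Omega$, Theorem 1 and Cauchy-Schwarz give $\mathbb E[\mathcal D\,1_{\Omega^c}]\le C\kappa/N$. Finally, $\kappa\le(\kappa-4s+4M)+2Md$, and (18) follows. ∎

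### E. Lower Bound for All Estimators

By (19), every graph has $\kappa\ge4s-4M$. We call a graph *balanced* if it nearly meets this bound and $s_{\rm eff}$ is not much larger than $s$. Precisely, let $\mathcal B(d,\eta)$ be the set of Laplacians of connected graphs with degrees at most $d$ such that
$$\kappa\le4s+\eta Md,\qquad s_{\rm eff}\le s+\eta Md.\tag{23}$$
Examples are given in Subsection III-B.

**Theorem 3 (The Price of an Unknown Support).** *For each $\eta\in(0,1)$ there is $K$ such that the following holds whenever $d\ge K$, $M\ge Kd$, and $N\ge Kd^2\ell$. Every estimator $\check{\mathbf L}$ that is positive semi-definite with null space $\operatorname{span}(\mathbf 1)$, biased or not, satisfies*
$$\sup_{\mathbf L\in\mathcal B(d,\eta)}\mathbb E\,\mathcal D(\check{\mathbf L},\mathbf L)\ge(1-\eta)\frac{Md\,\ell}N.\tag{24}$$

*Proof.* Fix a small $\nu>0$ depending on $\eta$, and then take $K$ large depending on $\nu$. The constants in $O(\nu)$ are absolute. We hide weak edges in a fixed graph while keeping the diagonal of $\mathbf L$ unchanged, so that the diagonal does not reveal them.

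*Step 1: the fixed graph.* By Friedman's theorem [15], for fixed even $d_1\ge4$ and all large $M$, there is a $d_1$-regular graph on $M$ nodes whose nontrivial adjacency eigenvalues have modulus at most $3\sqrt{d_1}$. Take $d_1\ge36/\nu^2$ and give its edges weight $1/d_1$.

Let $m=\lceil1/\nu\rceil+2$. Partition the nodes into cells with sizes in $[m,2m]$, and add weight $\nu/(4m)$ to every pair within a cell. The resulting Laplacian $\mathbf L_0$ has nonzero eigenvalues in $[1-\nu,1+\nu]$ and degrees at most $d_0=d_1+2m$. Let $\mathcal F$ be its set of non-edges.

*Step 2: the perturbations.* For a node $i$ in a cell of size $n$, define a symmetric matrix $\mathbf T_i$, supported on that cell and with zero diagonal, by
$$[\mathbf T_i]_{ik}=\frac1{n-1},\qquad[\mathbf T_i]_{kk'}=-\frac1{(n-1)(n-2)}\qquad(i,k,k'\text{ distinct}).$$
Then $\mathbf T_i\mathbf 1=\mathbf e_i$ and $\|\mathbf T_i\|_F^2\le3\nu$. For $f=\{i,j\}\in\mathcal F$, put
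$$\mathbf G_f=\mathbf T_i+\mathbf T_j-\mathbf e_i\mathbf e_j^T-\mathbf e_j\mathbf e_i^T .$$
This matrix has zero row sums. Since $i$ and $j$ lie in different cells, $\|\mathbf G_f\|_F^2\le2+6\nu$.

Draw independent Bernoulli variables $(\omega_f)_{f\in\mathcal F}$ with mean $\pi=(1-\nu)d/M$, and condition on the graph $\omega$ having degrees at most $d-d_0$. For $\mu>0$, set
$$\mathbf L_\omega=\mathbf L_0+\mu\sum_f\omega_f\mathbf G_f .$$
The absolute row sums of the perturbation are at most $4\mu d$. Suppose that
$$4\mu d\le\nu/(8m).\tag{25}$$
Then $\mathbf L_\omega$ is a Laplacian with degrees at most $d$, and its eigenvalues on $\mathbf 1^\perp$ lie in $[1-2\nu,1+2\nu]$. Consequently $D_i=1+O(\nu)$ and $R_e=2+O(\nu)$. This gives $\kappa\le(4+O(\nu))s$ and $s_{\rm eff}\le\frac12\|\mathbf L_\omega\|^2\|\mathbf U\|_F^2\le(1+O(\nu))s$. Hence $\mathbf L_\omega\in\mathcal B(d,\eta)$.

*Step 3: the Bayes risk.* Fix $f=\{i,j\}\in\mathcal F$ and reveal all other coordinates $\omega_{-f}$. Call $\omega_{-f}$ *free* if $i$ and $j$ both have degree less than $d-d_0$ in it. In that case $\omega_f$ is conditionally Bernoulli with mean $\pi$.

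Under a product measure, an increasing event and a decreasing event are nonpositively correlated [16]. Not being free is increasing, and the conditioning event is decreasing. Therefore, by Chebyshev's inequality,
$$\Pr(\text{not free})\le2\Pr\big(\mathrm{Bin}(M,\pi)\ge d-d_0\big)\le\nu .$$

For free $\omega_{-f}$, let $\Lambda$ be the likelihood ratio of $\omega_f=1$ to $\omega_f=0$. Suppose that, under $\omega_f=1$,
$$\mathbb E\log\Lambda\le(1-2\nu)\ell,\qquad\operatorname{Var}\log\Lambda\le2\ell.\tag{26}$$
Then, under $\omega_f=1$, we have $\pi\Lambda\le e^{-\nu\ell}$ with probability at least $1-2/(\nu^2\ell)\ge1-\nu$. On that event the posterior probability $p=\pi\Lambda/(1-\pi+\pi\Lambda)$ is at most $\nu$. The Bayes squared error for $\omega_f$ is therefore
$$\mathbb E[p(1-p)]=\mathbb E[\omega_f(1-p)]\ge(1-O(\nu))\pi .$$
Since $[\mathbf L_\omega]_{ij}=[\mathbf L_\omega]_{ji}=-\mu\omega_f$ and $2|\mathcal F|\ge M(M-1-d_0)$, every matrix-valued estimator $\bar{\mathbf L}$ satisfies
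$$\mathbb E\|\bar{\mathbf L}-\mathbf L_\omega\|_F^2\ge(1-O(\nu))\,\mu^2Md.\tag{27}$$
This step uses the observation model only through (26).

*Step 4: the LGMRF.* Suppose $\omega_f=1$, and let $\beta_k$ be the eigenvalues of $\mu\mathbf L_\omega^{\dagger/2}\mathbf G_f\mathbf L_\omega^{\dagger/2}$. Then $\sum_k\beta_k^2\le(2+O(\nu))\mu^2$. Each sample contributes
$$\tfrac12\sum_k\big[-\log(1-\beta_k)-\beta_kg_k^2\big]$$
to $\log\Lambda$, with independent standard normal $g_k$. So $\log\Lambda$ has mean at most $(1+O(\nu))N\mu^2/2$ and variance at most $(1+O(\nu))N\mu^2$. Choose $\mu^2=2(1-C\nu)\ell/N$ with $C$ large enough. Then (26) holds, and (25) follows from $N\ge Kd^2\ell$.

Finally, let $(\check\lambda_a,\check{\mathbf v}_a)$ and $(\lambda_b,\mathbf v_b)$ be the eigenpairs of $\check{\mathbf L}$ and $\mathbf L_\omega$ on $\mathbf 1^\perp$. Then
$$2\mathcal D(\check{\mathbf L},\mathbf L_\omega)=\sum_{a,b}\frac{(\check\lambda_a-\lambda_b)^2}{\check\lambda_a\lambda_b}(\check{\mathbf v}_a^T\mathbf v_b)^2 .$$
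Clipping each $\check\lambda_a$ to $[1-2\nu,1+2\nu]$ does not increase any term. If $\bar{\mathbf L}$ is the clipped estimator, it follows that $2\mathcal D(\check{\mathbf L},\mathbf L_\omega)\ge(1+2\nu)^{-2}\|\bar{\mathbf L}-\mathbf L_\omega\|_F^2$. Now (27) gives (24). ∎

## III. Discussion and Special Cases

Subsection III-A combines the bounds into the main result. Subsection III-B evaluates them on standard graphs, and Subsection III-C shows that the dependence on $\kappa$ cannot be removed.

### A. Minimax Optimality of the CMLE

**Theorem 4 (Exact Minimax Risk).** *Fix $\gamma\in(0,1)$.*

*1) Let $d\to\infty$, $d\le M^{1-\gamma}$, and $N/(d^2\log M)\to\infty$. If $\eta\to0$ sufficiently slowly, then*
$$\sup_{\mathbf L\in\mathcal B(d,\eta)}\mathbb E\,\mathcal D(\hat{\mathbf L},\mathbf L)\ \sim\ \inf_{\check{\mathbf L}}\sup_{\mathbf L\in\mathcal B(d,\eta)}\mathbb E\,\mathcal D(\check{\mathbf L},\mathbf L)\ \sim\ \frac{Md\log(M/d)}{N}.\tag{28}$$
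*For fixed $\eta\in(0,1)$, both risks lie between $1-o(1)$ and $1+C_\gamma\sqrt\eta+o(1)$ times the right side.*

*2) Let $M\ge C_\gamma$, $N\ge C\log M$, and $CM\le\bar\kappa\le M^{2-\gamma}$. Over all connected graphs with $\kappa\le\bar\kappa$, both the minimax risk and the worst-case risk of the CMLE equal*
$$\min\Big\{\frac{\bar\kappa\log M}N,\ M\sqrt{\frac{\log M}N}\Big\}$$
*up to factors that depend only on $\gamma$.*

*Proof.* 1) On $\mathcal B(d,\eta)$ we have $2s_{\rm eff}\le(1+2\eta)Md$, and the last term of (18) is at most $C_\gamma\sqrt{(\eta+5/d+1/\ell)Md\,\ell}$. This gives the upper bound. The classes are nested, so Theorem 3 can be applied with any fixed $\eta'<\eta$, which gives the lower bound. A diagonal argument lets $\eta\to0$.

2) The upper bound is (17). For the lower bound, apply Theorem 3 with $\eta=1/2$ and
$$d=\Big\lfloor\min\Big\{\bar\kappa/(3M),\ \sqrt{N/(K\log M)}\Big\}\Big\rfloor .$$
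Its hypotheses hold, $\ell\ge\gamma\log M$, and $\kappa\le3Md\le\bar\kappa$ throughout $\mathcal B(d,1/2)$. ∎

For $s=Md/2$, the right side of (28) is $2\log(M/d)$ times the oracle value $s/N$. This factor is the exact worst-case cost of not knowing the support. No penalty, convex or not, and no exhaustive search can improve on (3) to first order over this class.

### B. Special Cases

*1) Regular graphs.* Consider any connected $d$-regular graph with unit weights. Taking $\mathbf y=\mathbf b_e/(d+1)$ in (1) shows that $a\le R_e\le1$ on edges, where $a=2/(d+1)$. Summing $R_e^2\le(1+a)R_e-a$ over the edges and using (2) gives $\sum_{e\in\mathcal E}R_e^2\le3M/(d+1)$. Hence $\kappa\le6s$, and
$$\mathbb E\mathcal D\le C\,s\log M/N$$
for every degree and every topology. Resistances are monotone in the weights, so weights whose ratios are at most $\rho$ increase $\kappa$ by a factor of at most $\rho^2$.

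*2) Bounded-degree graphs.* With degrees at most $d$ and weight ratios at most $\rho$, (2) gives $\kappa\le\rho^2d^2(M-1)$. Also, $\operatorname{Tr}\mathbf B_1\ge\sum_{e\in\mathcal E}1/J_{ee}\ge2\|\mathbf w\|^2/N$. Since $D_i\le d\max_ew_e$, (17) yields
$$\mathbb E\|\hat{\mathbf w}-\mathbf w\|^2\le C\rho^4d^4\log M\cdot\operatorname{Tr}\mathbf B_1 .$$
This is a guarantee in the mean-squared error used in [1]. It holds from $N\ge C\log M$ samples and covers paths, grids, and bounded-degree planar networks.

*3) Balanced graphs.* The computation after (25) shows that, for large $M$, the class $\mathcal B(d,\eta)$ contains all graphs with degrees at most $d$ whose nonzero eigenvalues have ratio at most $1+c\eta$. These include good expanders of large degree.

The class also contains arbitrarily ill-conditioned graphs. On an unweighted hypercube, or a torus with equal side lengths, symmetry and (2) give $R_e=(M-1)/s$ on edges, so $\kappa\le4s$. Two nodes have at most two common neighbors, so $\operatorname{Tr}\mathbf A^4\le3Md^2$ and
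$$s_{\rm eff}=\tfrac12\operatorname{Tr}\big[(\mathbf A-\mathbf A^2/d)^2\big]\le s+3M/2 .$$
These graphs belong to $\mathcal B(d,\eta)$ once $d\ge3/(2\eta)$, whatever the side length.

### C. The Effect of Hubs

**Proposition 1 (Trees).** *For a fixed weighted tree with node degrees $\deg(i)$,*
$$\liminf_{N\to\infty}N\,\mathbb E\mathcal D\ge M-1+\frac12\sum_i\binom{\deg(i)}2 .$$

*Proof.* On a tree, the variables $\sqrt{w_e}\,\mathbf b_e^T\mathbf x$, $e\in\mathcal E$, are independent standard normals. Let $\mathbf W$ be their sample second-moment matrix, and let $\hat{\mathbf C}$ be their covariance under $\hat{\mathbf L}$. By Theorem 1, $\hat{\mathbf w}\to\mathbf w$ in probability. Thus $2\mathcal D=(1+o_P(1))\|\hat{\mathbf C}-\mathbf I\|_F^2$, and with probability tending to one, (4) gives $\hat C_{ee}=W_{ee}$ for all edges.

Orient two adjacent edges $e,f$ so that $\mathbf b_e+\mathbf b_f$ is the incidence vector of their outer endpoints. For that pair, (4) gives $\hat C_{ef}\le W_{ef}$, and so $\hat C_{ef}^2\ge(W_{ef})_-^2$. The variables $\sqrt N(W_{ee}-1)$ and $\sqrt NW_{ef}$ are asymptotically centered normal with variances $2$ and $1$. Fatou's lemma completes the proof. ∎

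For the unit-weight star, $s=M-1$ and $\kappa=(M-1)^2$, and Proposition 1 gives $\liminf N\,\mathbb E\mathcal D\ge\kappa/4$. So no bound of order $s\log M/N$ holds for the CMLE on all graphs. In this example $\mathbf B_2$ predicts the risk up to a logarithm, and $\mathbf B_1$ does not. This is consistent with the non-adaptivity in [8], which was proved for diagonal precision matrices: such a model is a star with its center grounded.

## IV. Applications

Subsection IV-A establishes exact minimax optimality in the power system model of [1]. Subsection IV-B treats noisy resistance measurements.

### A. Topology Estimation in Power Systems

Stack $N$ snapshots of the DC model as $\mathbf P=\mathbf L\boldsymbol\Theta+\mathbf Q$. The matrix $\boldsymbol\Theta\in\mathbb R^{M\times N}$ of phase angles is known, and $\mathbf Q$ has independent $\mathcal N(0,\sigma^2)$ entries. The unpenalized CMLE minimizes $\|\mathbf P-\mathbf L'\boldsymbol\Theta\|_F$ over all Laplacians $\mathbf L'$. It is a nonnegative least squares estimator of the kind proposed in [17]. We assume that, for some $\tau\in(0,1)$,
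$$\Big|\tfrac1N\|\boldsymbol\Theta^T\mathbf v\|^2-\|\mathbf v\|^2\Big|\le\tau\|\mathbf v\|^2\quad\text{whenever}\quad\|\mathbf v\|_1\le2\sqrt{d+1}\,\|\mathbf v\|.\tag{29}$$
The unit vectors in (29) form a set of Gaussian width $O(\sqrt{d\log M})$. So, for independent standard normal angles and $N\gg d\log M$, the matrix deviation inequality [18, Thm. 9.1.1] gives (29) with $\tau\to0$ and probability tending to one. This allows $N\ll M$, where the full FIM is singular.

**Theorem 5 (Exact Minimax Risk in the DC Model).** *Under (29), every graph with degrees at most $d<M$ satisfies*
$$\mathbb E\|\hat{\mathbf L}-\mathbf L\|_F^2\le\frac{1+\tau}{(1-\tau)^2}\cdot\frac{\sigma^2M(d+1)(\ell+2)}N.\tag{30}$$
*If $d\to\infty$, $M/d\to\infty$, and $\tau\to0$, then the minimax risk over these graphs is $(1+o(1))\sigma^2Md\,\ell/N$, and the CMLE attains it.*

*Proof.* Each row $\mathbf v$ of $\boldsymbol\Delta$ sums to zero, and the sign constraint allows it at most $d+1$ positive entries. Hence $\|\mathbf v\|_1=2\|\mathbf v_+\|_1\le2\sqrt{d+1}\|\mathbf v\|$. By (29) and the optimality of $\hat{\mathbf L}$ over a convex set,
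$$(1-\tau)N\|\boldsymbol\Delta\|_F^2\le\|\boldsymbol\Delta\boldsymbol\Theta\|_F^2\le\operatorname{Tr}(\mathbf Q^T\boldsymbol\Delta\boldsymbol\Theta)=\sigma\sqrt{(1+\tau)N}\,\operatorname{Tr}(\mathbf Z\boldsymbol\Delta),$$
where $\mathbf Z=(\mathbf Q\boldsymbol\Theta^T+\boldsymbol\Theta\mathbf Q^T)/(2\sigma\sqrt{(1+\tau)N})$. The entries of $\mathbf Z$ are centered normal, with variance at most $1$ on the diagonal and $1/2$ off it.

Let $Y_{ij}=Z_{ij}+\sqrt\ell$ on the diagonal and on edges, and let $Y_{ij}=\min(Z_{ij}+\sqrt\ell,0)$ on non-edges. Since $\mathbf 1^T\boldsymbol\Delta\mathbf 1=0$, and $\Delta_{ij}\le0$ on non-edges,
$$\operatorname{Tr}(\mathbf Z\boldsymbol\Delta)\le\operatorname{Tr}(\mathbf Y\boldsymbol\Delta)\le\|\mathbf Y\|_F\|\boldsymbol\Delta\|_F .$$
On a non-edge, $\mathbb EY_{ij}^2\le\int_0^\infty2ye^{-(\sqrt\ell+y)^2}dy\le d/M$. Thus $\mathbb E\|\mathbf Y\|_F^2\le M(d+1)(\ell+1)+Md$, which proves (30).

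For the lower bound, use the prior in the proof of Theorem 3. Multiply $\mathbf L_0$ by a constant large enough that every $\mathbf L_\omega$ is a Laplacian. Under $\omega_f=1$, $\log\Lambda$ is normal with mean $\mu^2\|\mathbf G_f\boldsymbol\Theta\|_F^2/(2\sigma^2)$ and variance equal to twice the mean. The rows of $\mathbf G_f$ have at most $2m\le d$ nonzero entries, so (29) bounds the mean by $(1+\tau)(1+3\nu)N\mu^2/\sigma^2$. Hence (26) holds for
$$\mu^2=\frac{(1-5\nu)\sigma^2\ell}{(1+\tau)N}.$$
Apply (27) and let $\nu\to0$. ∎

Under (29), the known-support CRB for this loss lies within a factor $(1\pm\tau)^{-1}$ of $\sigma^2s/N$. The cost of the unknown support is again $2\log(M/d)$, now with no balance condition and no restriction on the weights.

### B. Network Reconstruction From Effective Resistances

Recovering a graph from noisy effective resistances was studied in [19]. Part 1 of Theorem 1 gives a stability guarantee for this problem under adversarial errors. If all resistances are known to relative accuracy $\varepsilon\le1/102$, then (3) returns a network with $\mathcal D\le93\varepsilon^2\kappa$.

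In particular, this bound holds for *any* network whose resistances are within a factor $1\pm\varepsilon$ of those of $\mathbf L$, because such a network satisfies (4) for its own resistances. The proof of Theorem 1 also gives $\sum_eu_e^2\delta_e^2\le C\mathcal D$ in this setting. If $\mathbf L$ has degrees at most $d$ and weight ratios at most $\rho$, we conclude that
$$\|\hat{\mathbf w}-\mathbf w\|\le C\rho^2d^2\,\varepsilon\,\|\mathbf w\| .$$
The constant does not depend on the size or the spectral gap of the network, and the second network need not be sparse.

## V. Conclusion

The sign and zero-row-sum constraints of a Laplacian together act as a sparsity penalty that tunes itself. In the LGMRF, they bring the CMLE within a logarithmic factor of a weighted trace of the oracle bound $\mathbf B_2$ on every connected graph. On balanced graphs of growing degree, and in the DC model under (29), they make it asymptotically minimax with the exact constant.

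Several questions remain open. For bounded degree we obtain the optimal rate, in the sense of Theorem 4, but not the optimal constant. Our bounds concern aggregate error and do not assert exact support recovery. It would also be useful to treat strongly correlated phase angles and the diffusion model of [1].
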